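# Local exact controllability of a viscous Cahn–Hilliard system with dynamic boundary conditions by localized stirring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional convective Cahn–Hilliard system with dynamic boundary conditions and positive bulk and surface viscosities. The only control is a small divergence-free velocity supported in an arbitrary open subset of the container. For logarithmic potentials, we prove that every unstirred trajectory that does not converge to the homogeneous state can be reached exactly, in any time, from all nearby states of the same mass. An equilibrium, stable or not, is locally exactly controllable if and only if it is not constant. This includes radial equilibria, where the linearized system is not even approximately controllable. For other smooth singular potentials and for smoothly stirred reference trajectories, local exact controllability holds under an explicit nondegeneracy condition. If the potentials are logarithmic and the given mass admits no homogeneous equilibrium, we also characterize globally the equilibria that can be reached by arbitrarily weak stirring.

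## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$, outer normal $\nu$ and Laplace–Beltrami operator $\Delta_\Gamma$. For $T>0$, put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We fix a nonempty open set $\omega\subset\Omega$, which may be arbitrarily small, and consider the following problem.

**(EP)** Given a solution $\bar\rho$ associated with a velocity $\bar u$, and an initial state $\rho_0$, find a divergence-free field $h$ supported in $\omega\times(0,T)$ such that $\rho(T)=\bar\rho(T)$, where $\rho$ solves, with $u=\bar u+h$, the state system

$$\partial_t\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad \tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu\quad\text{in }Q,\tag{1.1}$$

$$\partial_t\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad \tau_\Gamma\partial_t\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma\quad\text{on }\Sigma,\tag{1.2}$$

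$$\rho_\Gamma=\rho_{|\Sigma},\qquad \mu_\Gamma=\mu_{|\Sigma},\qquad \rho(0)=\rho_0.\tag{1.3}$$

The system describes a binary mixture that separates inside a container and on its wall while it is being stirred. The order parameter $\rho$ takes values in $(-1,1)$, $\mu$ is the chemical potential, and the viscosities $\tau_\Omega,\tau_\Gamma$ are positive. The mass $\int_\Omega\rho+\int_\Gamma\rho_\Gamma$ is conserved, so $\rho_0$ and $\bar\rho$ must have the same mass. The typical potentials $f$ and $f_\Gamma$ have the form

$$c_1\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big)-c_2r^2,\qquad c_1>0,\ c_2\in\mathbb R,\tag{1.4}$$

with possibly different constants in the bulk and on the surface.

Colli, Gilardi and Sprekels proved well-posedness in [6]. In [7] they took the velocity as the control and obtained optimal controls and first-order conditions for a tracking functional; see also [8, 16], and [25] for a nonlocal model. These results leave open whether stirring can attain a target. The known controllability and stabilization theorems for Cahn–Hilliard equations use other controls, such as additive forces [3, 4, 18] or multiplicative source terms [21]. Strongly mixing flows are known to homogenize the mixture asymptotically [15]. The closest result we know of is that of Duprez and Lissy [14], who control a Fokker–Planck equation locally to trajectories by a localized drift. Their drift need not be divergence-free, and their proof goes through the linearized equation. We know of no exact controllability theorem for a Cahn–Hilliard system whose control is an incompressible velocity.

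Incompressibility is the main obstacle. In the linearized system the control appears as $h\cdot\nabla\bar\rho$, which is orthogonal to every function of $\bar\rho$. Infinitely many directions are therefore missing at each time, and at a spherical drop the linearized system is in fact uncontrollable. We nevertheless prove the following.

- **Theorem 2.4.** For smooth singular potentials and smooth $\bar u$, problem (EP) is solvable for all nearby states of the same mass, provided that $\bar\rho$ is nondegenerate in $\omega$ at one time. This is an explicit condition that does not involve the velocity.
- **Theorem 5.2.** For logarithmic potentials, every unstirred trajectory that does not converge to the homogeneous state satisfies this condition, for all $\omega$ and $T$. An equilibrium is locally exactly controllable if and only if it is not constant.
- **Theorem 5.4.** Suppose in addition that no homogeneous equilibrium has the given mass. Then arbitrarily weak stirring in $\omega$ brings every state exactly to rest in a uniform time. It reaches precisely those equilibria that are accessible by arbitrarily small kicks in arbitrary mass-preserving directions.

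We do not treat $\tau_\Omega=0$. We also leave open the case of nonconstant trajectories that converge to the homogeneous state and violate the nondegeneracy condition.

The proof rests on an effect of the viscosity. A short travelling wave in $\rho$, together with the velocity that sustains it, carries a mean flux across the level sets of $\bar\rho$ that is proportional to $\tau_\Omega$. Two such waves generate all the missing directions except two, which correspond to the mass and to a quadratic energy. The first is harmless by conservation, and the nondegeneracy condition supplies the second.

Several ingredients have known origins. Second-order expansions go back in this context to [11], and the algebraic elimination of controls to [12, 14]. Quadratic interactions of oscillations are used in [1, 13], and our Carleman estimate is taken from [22]. Iteration on shrinking time intervals is used in [2] and surveyed in [23]. The recent preprints [19, 26] use related constructions for the exact control of the Navier–Stokes equations by few components.

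Section 2 contains the assumptions, the properties of the state system, and the main theorem. In Section 3 we control the linearized system by an artificial source, and in Section 4 we produce this source by stirring. Section 5 treats logarithmic potentials, and Section 6 shows what cannot be improved.

The letters $c,C$ denote positive constants that may change from line to line. The norms $\|\cdot\|_{C^j}$ involve derivatives in both space and time.

## 2. General assumptions and the state system

We use the spaces
$$\mathcal H:=L^2(\Omega)\times L^2(\Gamma),\qquad \mathcal V:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):v_\Gamma=v_{|\Gamma}\},\qquad \mathcal W:=\mathcal V\cap\big(H^2(\Omega)\times H^2(\Gamma)\big).$$
Pairs are denoted by a single letter, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $\mathcal H$. The mean of $v$ is $\langle v\rangle:=(v,1)/(1,1)$, and $\mathcal H_0$ is the subspace of pairs with zero mean. We assume:

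**(A1)** $\tau_\Omega>0$, $\tau_\Gamma>0$, and the mean $m\in(-1,1)$ is fixed. We write $\tau:=\tau_\Omega$.

**(A2)** Each of $f,f_\Gamma\in C^\infty(-1,1)$ is the sum of a convex function and a function in $C^3[-1,1]$. Both $f'$ and $f_\Gamma'$ tend to $\pm\infty$ as $r\to\pm1$, and $|f'|\le C(|f'_\Gamma|+1)$.

In Section 5 we add:

**(A3)** $f$ and $f_\Gamma$ are real analytic in $(-1,1)$. For some $c_1>0$, the function $f(r)-c_1(1-r)\ln(1-r)$ extends analytically to a neighborhood of $r=1$.

The potentials (1.4) satisfy (A2) and (A3). A velocity is *admissible* if it belongs to $C^1(\overline Q)^3$, is divergence-free, and is tangent to $\Gamma$. For $k\ge1$, we denote by $\mathcal U^k(\omega,T)$ the set of divergence-free fields in $C^k_c(\omega\times(0,T))^3$.

**Abstract formulation.** The operator $\mathcal Av:=(-\Delta v,\partial_\nu v-\Delta_\Gamma v_\Gamma)$ with domain $\mathcal W$ is self-adjoint and nonnegative in $\mathcal H$, and its kernel consists of the constants [22, Prop. 2.1]. Put $B:=\operatorname{diag}(\tau_\Omega,\tau_\Gamma)$, $F(\rho):=(f'(\rho),f'_\Gamma(\rho_\Gamma))$, and
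$$R:=(B^{-1}+\mathcal A)^{-1},\qquad M:=B^{-1}-B^{-1}RB^{-1},\qquad Jg:=B^{-1}R(g,0)\quad\text{for }g\in L^2(\Omega).$$
For $z\in\mathcal H$, the pairs $p:=RB^{-1}z\in\mathcal W$ and $q:=Mz$ satisfy
$$\mathcal Ap=q,\qquad z=p+Bq,\qquad (Jg,z)=\int_\Omega gp.\tag{2.1}$$
Hence $(Mz,z)=(\mathcal Ap,p)+(Bq,q)$. It follows that $M$ vanishes on the constants and is a symmetric positive isomorphism of $\mathcal H_0$.

The operator $\mathcal L:=M\mathcal A$, with domain $\mathcal W$, is therefore self-adjoint and nonnegative for the equivalent inner product
$$(v,w)_*:=\langle v\rangle\langle w\rangle+\big(M^{-1}(v-\langle v\rangle),w-\langle w\rangle\big).$$
Eliminating $\mu$ turns (1.1)–(1.2) into
$$\mathcal F(\rho,u):=\partial_t\rho+\mathcal L\rho+MF(\rho)+J(u\cdot\nabla\rho)=0.\tag{2.2}$$
Directly from the definitions,
$$w=J(w-\tau\Delta w)\quad\text{and}\quad Mw=-J\Delta w\qquad\text{for }w\in C_c^\infty(\Omega).\tag{2.3}$$

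Let $X:=D((1+\mathcal L)^{7/8})$. By interpolation, $X\subset\mathcal V\cap C^0(\overline\Omega)$, and $\mathcal W\subset X$ compactly. The phase space is
$$\mathcal O:=\{\rho\in X:\ \langle\rho\rangle=m,\ \max|\rho|<1\}.$$
For $\rho_0\in\mathcal O$ and admissible $u$, equation (2.2) has a unique local solution, which belongs to $\mathcal W$ for $t>0$ [17, Sect. 3.3]. By [7, Thm. 2.1], this solution is global and stays away from $\pm1$ on bounded time intervals. We denote it by $S(t;\rho_0,u)$, and we call $S(t)\rho_0:=S(t;\rho_0,0)$ a *free* trajectory. An *equilibrium* is a state $\rho\in\mathcal O\cap\mathcal W$ for which $\mathcal A\rho+F(\rho)$ is constant. The homogeneous state $m$ is an equilibrium if and only if $f'(m)=f_\Gamma'(m)$.

If $u$ is smooth, then $(t,\rho_0)\mapsto S(t;\rho_0,u)\in X$ is smooth for $t>0$. It is real analytic if $u=0$ and the potentials are analytic [17, Sect. 3.4]. By (2.2), the map is also smooth with values in $\mathcal W$. Interior elliptic regularity, applied alternately to the two equations (1.1), makes it smooth with values in $C^j(\overline{\Omega'})$ for all $j$ and all $\Omega'\Subset\Omega$.

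**Lemma 2.1.** *Given $r_1<1$, $\Lambda>0$ and $T>0$, there are $\delta_0,C>0$ with the following property. Let $[t_0,t_1]\subset[0,T]$, let $u$ be admissible with $|u|\le\Lambda$, and let $\rho$ solve (2.2). If $\tilde\rho\in C([t_0,t_1];X)$ satisfies $|\tilde\rho|\le r_1$ and*
$$\delta:=\|\rho(t_0)-\tilde\rho(t_0)\|_X+\|\mathcal F(\tilde\rho,u)\|_{L^\infty(t_0,t_1;\mathcal H)}\le\delta_0,$$
*then $\|\rho-\tilde\rho\|_{C([t_0,t_1];X)}\le C\delta$.*

*Proof.* The map $\rho\mapsto MF(\rho)+J(u\cdot\nabla\rho)$ is Lipschitz from $\{\rho\in X:|\rho|\le(1+r_1)/2\}$ into $\mathcal H$. Moreover, $\|e^{-t\mathcal L}\|_{\mathcal H\to X}\le Ct^{-7/8}$ on $(0,T]$. Duhamel's formula and the singular Gronwall lemma give the estimate as long as $|\rho|\le(1+r_1)/2$. For small $\delta_0$, the estimate itself preserves this bound. $\square$

The next lemma is of a standard type; compare [24].

**Lemma 2.2.** *The closure $\mathcal C$ of $\bigcup_{t\ge1}S(t)\mathcal O$ in $X$ is a compact subset of $\mathcal O$. For every $\rho_0\in\mathcal O$, all limit points of $S(t)\rho_0$ as $t\to\infty$ are equilibria. For each $\varepsilon>0$ there is $T_\varepsilon$ such that every free trajectory is $\varepsilon$-close in $X$ to an equilibrium at some time in $[1,T_\varepsilon]$.*

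*Proof.* All constants here are independent of $\rho_0$. The free energy
$$\mathcal G:=\tfrac12(\mathcal A\rho,\rho)+\int_\Omega f(\rho)+\int_\Gamma f_\Gamma(\rho_\Gamma)$$
is bounded below and satisfies $\mathcal G'=-\|\partial_t\rho\|_*^2$. By (A2), both $f(r)$ and $c|f'(r)|$ are at most $f'(r)(r-m)+C$, and likewise for $f_\Gamma$. Testing (2.2) by $\rho-m$ in $(\cdot,\cdot)_*$ gives
$$(\partial_t\rho,\rho-m)_*+(\mathcal A\rho,\rho)+(F(\rho),\rho-m)=0.\tag{2.4}$$
Since $|\rho|<1$, we obtain $\int_0^{1/4}\mathcal G\,dt\le C$, and hence $\int_{1/4}^\infty\|\partial_t\rho\|^2dt\le C$.

Differentiating (2.2) in time yields $\frac d{dt}\|\partial_t\rho\|_*^2\le C\|\partial_t\rho\|_*^2$. Thus $\|\partial_t\rho\|\le C$ for $t\ge1/2$, and $\partial_t\rho\to0$ as $t\to\infty$. Now (2.4) bounds $F(\rho)$ in $L^1$, and therefore bounds $\langle\mu\rangle$. As $\mathcal A\mu=-\partial_t\rho$, we find $|\mu|\le C_1$ for $t\ge1/2$.

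Choose $r_1\in(0,1)$ such that $f',f'_\Gamma\ge C_1+4\max\{\tau_\Omega,\tau_\Gamma\}$ on $[r_1,1)$, and put $y(t):=\max\{r_1,3-4t\}$. Testing $B\partial_t\rho+\mathcal A\rho+F(\rho)=\mu$ by $(\rho-y)^+$ for $t\ge1/2$ gives $\rho\le y$. A lower bound follows in the same way. Consequently, for $t\ge1$ the state is uniformly separated from $\pm1$ and bounded in $\mathcal W$. This proves compactness.

By compactness, an element $\rho\in\mathcal C$ for which $\|\mathcal L\rho+MF(\rho)\|$ is small is close to an equilibrium. The remaining assertions thus follow from the estimates for $\partial_t\rho$. $\square$

For $\rho\in\mathcal O$ we introduce two distributions in $\Omega$:
$$\mathsf e(\rho):=\rho-\tau\Delta\rho,\qquad \mathsf d(\rho):=2\Delta^2\rho-2\Delta f'(\rho)+f'''(\rho)|\nabla\rho|^2.\tag{2.5}$$
They are the variational derivatives of $\frac12\int(\rho^2+\tau|\nabla\rho|^2)$ and of $\int(|\Delta\rho|^2+f''(\rho)|\nabla\rho|^2)$, respectively.

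**Definition 2.3.** A state $\rho$ is *nondegenerate in $\omega$* if $1$, $\mathsf e(\rho)$ and $\mathsf d(\rho)$ are linearly independent on every ball contained in $\omega$.

**Theorem 2.4.** *Assume (A1) and (A2). Let $\bar u\in C^\infty(\overline Q)^3$ be admissible, let $\rho_*\in\mathcal O$, and suppose that $S(t_*;\rho_*,\bar u)$ is nondegenerate in $\omega$ for some $t_*\in(0,T)$. Then, for every $k\ge1$ and $\theta\in(0,1/2)$, there are a neighborhood $\mathcal N$ of $\rho_*$ in $\mathcal O$ and a constant $C$ with the following property. For all $\rho_0,\bar\rho_0\in\mathcal N$ there is $h\in\mathcal U^k(\omega,T)$ such that*
$$S(T;\rho_0,\bar u+h)=S(T;\bar\rho_0,\bar u),\qquad \|h\|_{C^k}\le C\|\rho_0-\bar\rho_0\|_X^\theta.\tag{2.6}$$

Since $h$ vanishes near $t=T$, the chemical potentials also coincide there. The proof occupies the next two sections.

## 3. The linearized system with a source term

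In Sections 3 and 4, the hypotheses of Theorem 2.4 hold, and $\bar\rho:=S(\cdot\,;\bar\rho_0,\bar u)$ with $\bar\rho_0\in\mathcal N$. We abbreviate $\mathsf e:=\mathsf e(\bar\rho)$ and $\mathsf d:=\mathsf d(\bar\rho)$.

For $\bar\rho_0=\rho_*$, nondegeneracy provides a point $x_*\in\omega$ with $\nabla\bar\rho(x_*,t_*)\neq0$. We rotate the coordinates so that $\partial_1\bar\rho$ and $\partial_3\bar\rho$ are positive there, and we set
$$Y_t(x):=(x_1,x_2,\bar\rho(x,t)).$$
We choose, in this order, a cube $U\Subset\omega$ around $x_*$, concentric boxes $P_0\Subset P=P'\times(r_-,r_+)$ around $Y_{t_*}(x_*)$, and concentric balls $U_0\Subset U_1\Subset U$ around $x_*$. Finally, we choose $\mathcal N$ and a compact interval $I\subset(0,T)$ around $t_*$, of length at most $1/2$. All these are taken so small that, for $t\in I$ and $\bar\rho_0\in\mathcal N$,
$$\partial_1\bar\rho,\ \partial_3\bar\rho\ge c>0\ \text{ in }U,\qquad \overline P\subset Y_t(U),\qquad Y_t(\overline{U_1})\subset P_0.\tag{3.1}$$
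In particular, $Y_t$ is a diffeomorphism on $U$.

By nondegeneracy, there are three functions in $C_c^\infty(U_1)$ whose pairings with $1,\mathsf e,\mathsf d$ form an invertible matrix at time $t_*$. After shrinking $I$ and $\mathcal N$, this matrix is uniformly invertible. A linear combination $b(x,t)$ of the three functions, with coefficients smooth in $t$, then satisfies
$$\int_\Omega b=\int_\Omega b\,\mathsf e=0,\qquad\int_\Omega b\,\mathsf d=1\qquad\text{for }t\in I.\tag{3.2}$$

The proof uses only finitely many derivatives of $\bar\rho$, and their number is determined by $k$ and $\theta$. By shrinking $\mathcal N$ once more, we may therefore take all constants below independent of $\bar\rho_0\in\mathcal N$. They are also independent of the interval $[t_0,t_1]\subset I$ on which we work. We put
$$\ell:=t_1-t_0,\qquad a_j:=t_0+j\ell/6.$$

With $\psi:=(f''(\bar\rho),f_\Gamma''(\bar\rho_\Gamma))$, the linearized system with a source $g$ reads
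$$\partial_t\xi+\mathcal L\xi+M(\psi\xi)+J(\bar u\cdot\nabla\xi)=Jg,\qquad\xi(t_0)=\xi_0.\tag{3.3}$$
For a smooth function $w$ with compact support in space, (2.3) shows that the left-hand side, evaluated at $w$, equals $JLw$, where
$$Lw:=(1-\tau\Delta)\partial_tw+\bar u\cdot\nabla w+\Delta^2w-\Delta(f''(\bar\rho)w).$$
Integrating by parts and using $\partial_t\mathsf e=-\bar u\cdot\nabla\bar\rho-\Delta^2\bar\rho+\Delta f'(\bar\rho)$, we obtain
$$\int_\Omega Lw=\frac d{dt}\int_\Omega w,\qquad\int_\Omega\bar\rho\,Lw=\frac d{dt}\int_\Omega\mathsf e\,w+\int_\Omega\mathsf d\,w.\tag{3.4}$$

With $p$ and $q$ as in (2.1), the adjoint system is
$$\partial_tz=\mathcal Aq+\psi q-(\bar u\cdot\nabla p,0)\quad\text{for }t<a_5,\qquad z(a_5)=z_5\in\mathcal H.\tag{3.5}$$
Its principal part is $\mathcal L^*=\mathcal AM$, which is similar to a nonnegative self-adjoint operator. The other terms are bounded operators on $\mathcal H$ that depend smoothly on $t$. Hence $\|z(t)\|\le C\|z(t')\|$ for $t\le t'$, and $\|\partial_t^jz\|\le C\ell^{-j}\|z_5\|$ on $[t_0,a_4]$ for $j\le2$. By (2.1) and (3.5), the triple $\mathcal Tp:=(p,\partial_tp,\Delta p)$ satisfies
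$$\|\mathcal Tp\|_{H^1(\Omega\times(t_0,a_4))}\le C\ell^{-2}\|z_5\|.\tag{3.6}$$
We write $\|\cdot\|_o$ for the $L^2$ norm over $U_0\times(a_2,a_3)$.

**Lemma 3.1.** *There are $\kappa,C>0$ such that, for all $s\ge C\ell^{-2}$, every solution to (3.5) satisfies*
$$\|z(t_0)\|\le e^{\kappa s}\|\mathcal Tp\|_o+e^{-2s}\|z_5\|.$$

*Proof.* **Two Carleman estimates.** We use [22, Lem. 3.2] on the time interval $(0,1)$, with its second large parameter fixed. Given $d,d_\Gamma>0$, it provides a positive function $\beta\in C^2(\overline\Omega)$ with the following property. Let $\vartheta(t):=1/(t(1-t))$, and let $|\cdot|_t$ denote the $L^2$ norm, over $\Omega$, $\Gamma$ or both, after multiplication by $e^{-s\vartheta(t)\beta}$. For large $s$ and all $v\in H^1(0,1;\mathcal H)\cap L^2(0,1;\mathcal W)$,
$$\begin{aligned}&\int_0^1\Big((s\vartheta)^{-1}|\partial_tv|_t^2+s\vartheta\big(|\nabla v|_t^2+|\partial_\nu v|_t^2\big)+(s\vartheta)^3|v|_t^2\Big)dt\\&\quad\le C\int_0^1\big|(\partial_tv+d\Delta v,\ \partial_tv_\Gamma+d_\Gamma\Delta_\Gamma v_\Gamma-d\,\partial_\nu v)\big|_t^2\,dt+C\int_0^1\!\!\int_{U_0}(s\vartheta)^3e^{-2s\vartheta\beta}v^2 .\end{aligned}\tag{3.7}$$
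Take $d=1/\tau_\Omega$ and $d_\Gamma=1/\tau_\Gamma$. The operator on the right then differs from $B^{-1}(B\partial_t-\mathcal A)$ by a multiple of $\partial_\nu v$, which the left side absorbs. So we may replace it by $B\partial_t-\mathcal A$.

Next, apply (3.7) to a time-independent $v\in\mathcal W$. By Laplace's method, $\int_0^1\vartheta^je^{-2s\vartheta\beta}dt$ is comparable to $s^{-1/2}e^{-8s\beta}$, uniformly in $x$, for $0\le j\le3$. This gives an elliptic estimate with weight $e^{-4s\beta}$. Replacing $4s$ by $s\vartheta(t)$, we obtain, for $t\in[1/4,3/4]$,
$$s^3|v|_t^2+s|\nabla v|_t^2\le C|\mathcal Av|_t^2+Cs^3\|v\|_{L^2(U_0)}^2.\tag{3.8}$$

**Localization in time.** Translate time so that $[a_2,a_3]\subset[1/4,3/4]$, and put $\kappa:=3+6\max\beta$. On this interval, $e^{-(\kappa-3)s}\le e^{-s\vartheta\beta}\le1$. Choose $\chi\in C_c^\infty(a_2,a_3)$ with $0\le\chi\le1$ and $|\chi'|\le C/\ell$, equal to $1$ on the middle third. Set $w:=\chi^s$. Distinguishing the cases $\chi\ge e^{-\kappa}$ and $\chi<e^{-\kappa}$, we see that
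$$|w'|\le Cs\ell^{-1}(w+e^{-\kappa s}).\tag{3.9}$$

By (2.1) and (3.5), $B\partial_tq-\mathcal Aq=-\partial_tp+\psi q-(\bar u\cdot\nabla p,0)$. Also, $q=-\Delta p$ in $\Omega$. Hence (3.7), applied to $v=wq$, yields
$$\int w^2\big(s^{-1}|\partial_tq|_t^2+s^3|q|_t^2\big)\le C\int w^2\big(|\partial_tp|_t^2+|q|_t^2+|\nabla p|_t^2\big)+C\int|w'|^2|q|_t^2+Cs^3\|\mathcal Tp\|_o^2.$$
Applying (3.8) to $\partial_tp$ and to $p$ gives
$$|\partial_tp|_t^2\le Cs^{-3}|\partial_tq|_t^2+C\|\partial_tp\|^2_{L^2(U_0)},\qquad s^3|p|_t^2+s|\nabla p|_t^2\le C|q|_t^2+Cs^3\|p\|^2_{L^2(U_0)}.$$
We insert these bounds and (3.9). For $s\ge C\ell^{-2}$, absorption leaves
$$\int w^2\big(|p|_t^2+|q|_t^2\big)\,dt\le C\|\mathcal Tp\|_o^2+Ce^{-2\kappa s}\|z_5\|^2.$$
Since $z=p+Bq$, the left side is at least $c\,\ell\, e^{-2(\kappa-3)s}\|z(t_0)\|^2$. The assertion follows. $\square$

**Proposition 3.2.** *For every $n\in\mathbb N$ there is $C_n$ with the following property. If $s\ge C_n\ell^{-2}$ and $\xi_0\in X\cap\mathcal H_0$, then there is $g\in C_c^\infty(U_1\times(a_1,a_4))$ such that*
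$$\int_\Omega g(t)=\int_\Omega\bar\rho(t)g(t)=0\quad\text{for all }t,\tag{3.10}$$
*and the solution to (3.3) satisfies*
$$\|\xi(t_1)\|_X\le e^{-s}\|\xi_0\|_X,\qquad\|g\|_{C^n}+\|\xi\|_{C([t_0,t_1];X)}\le e^{C_ns}\|\xi_0\|_X.$$

*Proof.* **A smooth control.** Let $\varrho_\eta$ be an even space-time mollifier of radius $\eta:=e^{-(\kappa+3)s}$. By (3.6) and Lemma 3.1,
$$\|z(t_0)\|\le e^{\kappa s}\|\mathcal T(\varrho_\eta*p)\|_o+2e^{-2s}\|z_5\|.$$
The Hahn–Banach theorem provides $\varphi=(\varphi_0,\varphi_1,\varphi_2)\in L^2(U_0\times(a_2,a_3))^3$ and $y\in\mathcal H$ such that
$$-(\xi_0,z(t_0))=\iint\varphi\cdot\mathcal T(\varrho_\eta*p)+(y,z_5)\quad\text{for all }z_5,$$
with $\|\varphi\|_o\le e^{\kappa s}\|\xi_0\|$ and $\|y\|\le2e^{-2s}\|\xi_0\|$. Extend $\varphi$ by zero, and put
$$g:=\varrho_\eta*(\varphi_0-\partial_t\varphi_1+\Delta\varphi_2).$$
This function has the required support, and $\|g\|_{C^j}\le C\eta^{-j-4}\|\varphi\|_o$. The duality identity $(\xi(a_5),z_5)=(\xi_0,z(t_0))+\iint gp$ shows that $\xi(a_5)=-y$.

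We have $\iint g=(\xi(a_5),1)=O(e^{-2s}\|\xi_0\|)$. By subtracting a multiple of a bump function, we arrange that $\iint g=0$. This changes $\xi(a_5)$ by $O(e^{-2s}\|\xi_0\|)$ in $\mathcal H$. Parabolic smoothing on $[a_5,t_1]$ then gives
$$\|\xi(t_1)\|_X\le C\ell^{-1}e^{-2s}\|\xi_0\|\le e^{-s}\|\xi_0\|_X.$$

**The two moments.** Fix $b_0\in C_c^\infty(U_1)$ with integral $1$, and define
$$w_0:=b_0\int_{t_0}^t\!\!\int_\Omega g,\qquad w_1:=b\int_\Omega\bar\rho\,(g-Lw_0).$$
Both functions have compact support in $U_1\times(a_1,a_4)$. By (3.2) and (3.4), the source $g-Lw_0-Lw_1$ satisfies (3.10). Its solution is $\xi-w_0-w_1$, which has the same initial and final values as $\xi$. This modification costs only finitely many derivatives of $g$. Finally, the bound for $\xi$ in $C([t_0,t_1];X)$ follows from Duhamel's formula. $\square$

## 4. Exact controllability by stirring

Let $\mathcal D$ be the space of smooth functions with compact support in
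$$\{(x,t):\ x\in U,\ t_0<t<t_1,\ Y_t(x)\in P\}.$$
We write $x'=(x_1,x_2)$. For $g\in\mathcal D$, we define the integral over level sets by
$$\mathcal Ig(r,t):=\int_{P'}\frac{g}{\partial_3\bar\rho}\big(Y_t^{-1}(x',r),t\big)\,dx'.$$
Then $\int_\Omega\Phi(\bar\rho)g=\int\Phi(r)\,\mathcal Ig\,dr$ for every smooth $\Phi$. An integration by parts therefore gives
$$\mathcal I(\operatorname{div}V)=\partial_r\mathcal I(V\cdot\nabla\bar\rho)\qquad\text{for }V\in\mathcal D^3.\tag{4.1}$$
Fix a product $\phi(x')=\phi_1(x_1)\phi_2(x_2)\in C_c^\infty(P')$ with $\int\phi_1=\int\phi_2=1$. For a function $\gamma(r,t)$, set $\mathcal E\gamma:=\partial_3\bar\rho\,\phi(x')\,\gamma(\bar\rho,t)$ in $U$.

**Lemma 4.1.** *There is a linear map $\mathcal K:\mathcal D\to\mathcal D^3$ such that*
$$\operatorname{div}\mathcal Kg=0,\qquad\mathcal Kg\cdot\nabla\bar\rho=g-\mathcal E\mathcal Ig,\qquad\|\mathcal Kg\|_{C^j}\le C_j\|g\|_{C^{j+1}}.$$

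*Proof.* In the variables $(x',r)$, the function $W:=(g/\partial_3\bar\rho)\circ Y_t^{-1}-\phi\,\mathcal Ig$ has zero integral in $x'$. Put $W_1:=\int W\,dx_1$ and
$$\Psi_1:=\int_{-\infty}^{x_1}(W-\phi_1W_1),\qquad\Psi_2:=\phi_1\int_{-\infty}^{x_2}W_1.$$
These functions are compactly supported in $P$, and $\partial_1\Psi_1+\partial_2\Psi_2=W$. Thus $V:=(-\partial_r\Psi_1,-\partial_r\Psi_2,W)$ is divergence-free. Its Piola transform
$$\mathcal Kg:=(\det DY_t)(DY_t)^{-1}\,V\circ Y_t$$
is divergence-free as well, and $\mathcal Kg\cdot\nabla\bar\rho=\partial_3\bar\rho\;W\circ Y_t$. The estimate is clear from the construction. $\square$

It remains to generate the part $\mathcal Ig$ of the source. For $\zeta\in\mathcal D$ and $h\in\mathcal D^3$, (2.3) gives $\mathcal F(\bar\rho+\zeta,\bar u+h)=J\mathcal R(\zeta,h)$, where
$$\mathcal R(\zeta,h):=L\zeta+h\cdot\nabla\bar\rho+h\cdot\nabla\zeta-\Delta Z,\qquad Z:=f'(\bar\rho+\zeta)-f'(\bar\rho)-f''(\bar\rho)\zeta.\tag{4.2}$$

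**Proposition 4.2.** *Let $k\ge1$ and $\theta'\in[1/4,1/2)$. There are $\sigma\in(0,1/4)$, $n\in\mathbb N$ and $\varepsilon_0>0$ with the following property. Suppose that $g\in C_c^\infty(U_1\times(a_1,a_4))$ satisfies (3.10), and that $\|g\|_{C^n}\le\varepsilon\le\min\{\varepsilon_0,e^{-1/\ell}\}$. Then there are $\zeta\in\mathcal D$ and a divergence-free $h\in\mathcal D^3$ such that*
$$\|h\|_{C^k}+\|\zeta\|_{C([t_0,t_1];X)}\le\varepsilon^{\theta'},\qquad\|\mathcal R(\zeta,h)+g\|_\infty\le\varepsilon^{1+\sigma}.$$

*Proof.* Set
$$\sigma:=\frac{1/2-\theta'}{5k+13},\qquad N:=\varepsilon^{-\sigma}.$$
Choose an integer $j_0\ge4+2/\sigma$, and let $n:=j_0+k+8$. We write $a\lesssim b$ for $a\le C|\ln\varepsilon|^Cb$. Since $\ell^{-1}\le|\ln\varepsilon|$, this notation absorbs powers of $\ell^{-1}$.

**Choice of the waves.** By (3.10), the zeroth and first moments of $\mathcal Ig(\cdot,t)$ vanish. Hence $\mathcal Ig=\partial_r^2G$, where $G$ vanishes unless $t\in[a_1,a_4]$ and $r$ lies in the $r$-range of $P_0$. Moreover, $\|G\|_{C^n}\le C_0\varepsilon/2$ for some constant $C_0$.

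Let $\chi\in C_c^\infty((r_-,r_+)\times(t_0,t_1))$ equal $1$ on the support of $G$, with $\|\chi\|_{C^n}\le C\ell^{-n}$. Fix $\phi_\pm\in C_c^\infty(P')$ with disjoint supports and $\int\phi_\pm^2=1$. In $U$, define
$$A_\pm:=\Big(\frac{\partial_3\bar\rho}{\tau\,\partial_1\bar\rho}\Big)^{1/2}\phi_\pm(x')\,\chi(\bar\rho,t)\,\big(C_0\varepsilon\pm G(\bar\rho,t)\big)^{1/2}.$$
Then $A_\pm\in\mathcal D$ have disjoint supports, $\|A_\pm\|_{C^n}\lesssim\varepsilon^{1/2}$, and
$$\frac\tau2\,\mathcal I\big((A_+^2-A_-^2)\,\partial_1\bar\rho\big)=G.\tag{4.3}$$
With the phases $\Theta_\pm:=Nx_1\pm N^5t$, we set
$$\zeta:=N^{-3}(A_+\cos\Theta_++A_-\cos\Theta_-),$$
$$h_1:=-\mathcal K(L\zeta),\qquad h_2:=-\mathcal K(g+h_1\cdot\nabla\zeta),\qquad h:=h_1+h_2.$$
Lemma 4.1 and (4.2) give the exact identity
$$\mathcal R(\zeta,h)+g=\mathcal E\mathcal I(L\zeta)+\mathcal E\mathcal I(g+h_1\cdot\nabla\zeta)+h_2\cdot\nabla\zeta-\Delta Z.\tag{4.4}$$

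**First estimate.** We have
$$L\zeta=\sum_\pm\big(\alpha_\pm\cos\Theta_\pm+\beta_\pm\sin\Theta_\pm\big),$$
where $\alpha_\pm,\beta_\pm$ are linear differential expressions in $A_\pm$ of order at most four. The dominant part of $L\zeta$ comes from the time derivative of the phases. It equals the sum over both signs of
$$\mp N^2(1-\tau\Delta)(A_\pm\sin\Theta_\pm)=\mp N^2\big((1+\tau N^2)A_\pm-\tau\Delta A_\pm\big)\sin\Theta_\pm\pm2\tau N^3\,\partial_1A_\pm\cos\Theta_\pm .$$
All the other terms carry at most the factor $N^{-3}N^4=N$. Therefore,
$$\|\alpha_\pm\mp2\tau N^3\partial_1A_\pm\|_{C^{n-4}}\lesssim\varepsilon^{1/2}N,\qquad\|\beta_\pm\|_{C^{n-4}}\lesssim\varepsilon^{1/2}N^4.\tag{4.5}$$

The variable $x_1$ is an integration variable in $\mathcal I$. Integrating by parts $j_0$ times, we find for $A\in\mathcal D$ and $l\in\{1,2\}$ that
$$|\mathcal I(Ae^{il\Theta_\pm})|+|\partial_r\mathcal I(Ae^{il\Theta_\pm})|\le CN^{-j_0}\|A\|_{C^{j_0+1}}.\tag{4.6}$$
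Since $N^{4-j_0}\le\varepsilon^2$, it follows that
$$|\mathcal I(L\zeta)|+|\partial_r\mathcal I(L\zeta)|\lesssim\varepsilon^2.\tag{4.7}$$

**Second estimate.** By (4.1) and Lemma 4.1,
$$\mathcal I(h_1\cdot\nabla\zeta)=\partial_r\mathcal I(\zeta\,h_1\cdot\nabla\bar\rho)=-\partial_r\mathcal I(\zeta L\zeta)+\partial_r\mathcal I\big(\zeta\,\mathcal E\mathcal I(L\zeta)\big).$$
The last term is $\lesssim\varepsilon^2$ by (4.7). As the two waves have disjoint supports,
$$\zeta L\zeta=\tfrac12N^{-3}\sum_\pm A_\pm\big(\alpha_\pm+\alpha_\pm\cos2\Theta_\pm+\beta_\pm\sin2\Theta_\pm\big).$$
By (4.6), the oscillating terms contribute $\lesssim\varepsilon^2$ to $\partial_r\mathcal I(\zeta L\zeta)$. By (4.5), the remaining terms equal $\frac\tau2\partial_1(A_+^2-A_-^2)$, up to an error $\lesssim\varepsilon N^{-2}$ in $C^1$. Now (4.1) and (4.3) give
$$\partial_r\mathcal I\Big(\frac\tau2\,\partial_1(A_+^2-A_-^2)\Big)=\partial_r^2G=\mathcal Ig.$$
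We conclude that
$$|\mathcal I(g+h_1\cdot\nabla\zeta)|\lesssim\varepsilon N^{-2}.\tag{4.8}$$

**Third estimate.** A derivative of a phase costs at most $N^5$, and a spatial derivative costs at most $N$. For $j\le k+1$, this gives
$$\|h_1\|_{C^j}\lesssim\varepsilon^{1/2}N^{5j+9},\qquad\|\nabla\zeta\|_{C^j}\lesssim\varepsilon^{1/2}N^{5j-2}.$$
Hence $\|h_2\|_{C^j}\lesssim\varepsilon N^{5j+12}$ for $j\le k$. Since $12\sigma\le1/2$,
$$|h_2\cdot\nabla\zeta|\lesssim\varepsilon^{3/2}N^{10}\le\varepsilon N^{-2}.$$
Moreover, $Z$ is a smooth function of $(\bar\rho,\zeta)$ that vanishes quadratically at $\zeta=0$, so $|\Delta Z|\lesssim\varepsilon N^{-4}$.

Together with (4.4), (4.7) and (4.8), these bounds yield $|\mathcal R(\zeta,h)+g|\lesssim\varepsilon N^{-2}$. We also have
$$\|h\|_{C^k}\lesssim\varepsilon^{1/2}N^{5k+12}=\varepsilon^{\theta'}N^{-1},\qquad\|\zeta(t)\|_X\lesssim\varepsilon^{1/2}N^{-1}.$$
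For small $\varepsilon_0$, the spare factor $N^{-1}$ absorbs the constants and the logarithms. $\square$

**Lemma 4.3.** *There are $\alpha>0$ and $C_*>0$ with the following property. Let $[t_0,t_1]\subset I$, and let $\rho(t_0)\in\mathcal O$ satisfy*
$$\|\rho(t_0)-\bar\rho(t_0)\|_X\le\delta\le e^{-C_*/\ell^2}.$$
*Then there is a divergence-free $h\in C_c^\infty(U\times(t_0,t_1))^3$ with $\|h\|_{C^k}\le\delta^\theta$ such that the solution with velocity $\bar u+h$ satisfies*
$$\|\rho(t_1)-\bar\rho(t_1)\|_X\le\delta^{1+\alpha}.$$

*Proof.* Fix $\theta'\in(\theta,1/2)$ with $\theta'\ge1/4$. Take $\sigma$ and $n$ from Proposition 4.2, and $C_n$ from Proposition 3.2. Choose $\alpha>0$ so small that
$$(1-2\alpha C_n)\theta'\ge\theta,\qquad(1-2\alpha C_n)(1+\sigma)\ge1+2\alpha.$$
For large $C_*$, Proposition 3.2 applies with $\xi_0:=\rho(t_0)-\bar\rho(t_0)$ and $s:=2\alpha|\ln\delta|$. It gives $g$ and $\xi$ with
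$$\|\xi(t_1)\|_X\le\delta^{1+2\alpha},\qquad\|g\|_{C^n}+\|\xi\|_{C([t_0,t_1];X)}\le\varepsilon:=\delta^{1-2\alpha C_n}.$$
After enlarging $C_*$, Proposition 4.2 provides $\zeta$ and $h$, with $\|h\|_{C^k}\le\varepsilon^{\theta'}\le\delta^\theta$.

The function $\tilde\rho:=\bar\rho+\zeta+\xi$ is uniformly separated from $\pm1$. It equals $\rho(t_0)$ at $t_0$, and $\bar\rho(t_1)+\xi(t_1)$ at $t_1$. By (3.3) and (4.2),
$$\mathcal F(\tilde\rho,\bar u+h)=J\big(\mathcal R(\zeta,h)+g+h\cdot\nabla\xi\big)+M\big(F(\bar\rho+\zeta+\xi)-F(\bar\rho+\zeta)-\psi\xi\big).$$
The norm of this expression in $L^\infty(t_0,t_1;\mathcal H)$ is at most $C(\varepsilon^{1+\sigma}+\varepsilon^{1+\theta'})\le C\delta^{1+2\alpha}$. Lemma 2.1 now gives
$$\|\rho(t_1)-\bar\rho(t_1)\|_X\le C\delta^{1+2\alpha}\le\delta^{1+\alpha}$$
for large $C_*$. $\square$

*Proof of Theorem 2.4.* Put $\ell_j:=\ell_0(1+\alpha)^{-j/2}$, with $\ell_0$ chosen so that $\sum_j\ell_j=|I|$. Let $t_0:=\min I$, $t_{j+1}:=t_j+\ell_j$ and $t_\infty:=\max I$.

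We take $h=0$ on $[0,t_0]$. By Lemma 2.1,
$$\delta_0:=\|\rho(t_0)-\bar\rho(t_0)\|_X\le C\|\rho_0-\bar\rho_0\|_X.$$
After shrinking $\mathcal N$, we have $\delta_0\le e^{-C_*/\ell_0^2}$. If $\delta_0=0$, there is nothing to prove. Otherwise, the numbers $\delta_j:=\delta_0^{(1+\alpha)^j}$ satisfy $\delta_j\le e^{-C_*/\ell_j^2}$ for all $j$.

By induction, Lemma 4.3 provides controls $h^{(j)}$ supported in $U\times(t_j,t_{j+1})$, with
$$\|h^{(j)}\|_{C^k}\le\delta_j^\theta,\qquad\|\rho(t_j)-\bar\rho(t_j)\|_X\le\delta_j.$$
The series $h:=\sum_jh^{(j)}$ converges in $C^k$. It defines an element of $\mathcal U^k(\omega,T)$ with $\|h\|_{C^k}\le C\delta_0^\theta$. By continuity, $\rho(t_\infty)=\bar\rho(t_\infty)$. By uniqueness, the two solutions coincide on $[t_\infty,T]$. $\square$

## 5. Logarithmic potentials

We now assume (A1)–(A3). We first show that a degenerate equilibrium would be an isoparametric function in the sense of [20], of a kind that the logarithm excludes.

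**Lemma 5.1.** *Every nonconstant equilibrium is nondegenerate in $\Omega$.*

*Proof.* An equilibrium solves $\Delta\rho=\varphi(\rho)$ in $\Omega$, where $\varphi:=f'-\mu_0$ and $\mu_0$ is a constant. It is therefore real analytic, and it is nonconstant on every ball. From (2.5),
$$\mathsf e(\rho)=\rho-\tau\varphi(\rho),\qquad\mathsf d(\rho)=f'''(\rho)|\nabla\rho|^2.$$
The analytic function $r-\tau\varphi(r)$ is not constant, so $1$ and $\mathsf e(\rho)$ are independent on every ball.

Suppose that $\mathsf d(\rho)=a\,\mathsf e(\rho)+b$ on some ball, with constants $a,b$. On a smaller ball, $\nabla\rho$ and $f'''(\rho)$ do not vanish, and
$$|\nabla\rho|^2=w(\rho),\qquad w(r):=\frac{a(r-\tau\varphi(r))+b}{f'''(r)}.$$

**A differential identity.** Let $v$ be the composition of a primitive of $w^{-1/2}$ with $\rho$. Then $|\nabla v|=1$, and
$$H:=\Delta v=(Kw^{-1/2})(\rho),\qquad K:=\varphi-\tfrac12w'.$$
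Let a dot denote the derivative $\nabla v\cdot\nabla$. Differentiating $|\nabla v|^2=1$ twice, we see that the Hessian $D$ of $v$ satisfies $D\nabla v=0$ and $\dot D=-D^2$. Hence $\dot H=-\operatorname{tr}D^2$ and $\ddot H=2\operatorname{tr}D^3$. Newton's identity for a $3\times3$ matrix gives
$$H^3+3H\dot H+\ddot H=6\det D=0.$$
On functions of $\rho$, the dot acts as $w^{1/2}\,d/dr$. Multiplying by $w^{3/2}$, we obtain
$$K^3+3K\big(wK'-\tfrac12Kw'\big)+w^2K''-\tfrac12w(K'w'+Kw'')+\tfrac12K(w')^2=0\tag{5.1}$$
on an interval of values of $r$. All the terms are quotients of analytic functions on $(-1,1)$. Thus (5.1) holds on the whole of $(-1,1)$, away from the zeros of $f'''$.

**Behavior at $r=1$.** Put $y:=1-r$ and $\lambda:=|\ln y|$. By (A3), near $y=0$ the function $1/f'''$ is $y^2$ times an analytic function, and $\varphi-c_1\lambda$ is analytic. Therefore $w^{(j)}=O(y^{2-j}\lambda)$ for $0\le j\le3$, and
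$$K=c_1\lambda+O(1),\qquad K'=O(y^{-1}),\qquad K''=O(y^{-2}).$$
Every term in (5.1) other than $K^3$ is $O(y\lambda^3)$, whereas $K^3\to\infty$. This is a contradiction. $\square$

**Theorem 5.2.** *Assume (A1)–(A3), and let $\rho_*\in\mathcal O$. If $S(t)\rho_*$ does not converge to $m$ as $t\to\infty$, then the conclusion of Theorem 2.4 holds with $\bar u=0$, for every nonempty open $\omega\subset\Omega$ and every $T>0$. In particular, an equilibrium can be reached exactly from all nearby states of $\mathcal O$ if and only if it is not constant.*

*Proof.* Fix a ball $U\subset\Omega$. The distributions $1,\mathsf e(\rho),\mathsf d(\rho)$ are dependent on $U$ if and only if all the $3\times3$ determinants of their pairings with functions in $C_c^\infty(U)$ vanish. Each such determinant is an analytic function of $\rho\in\mathcal O$. Along $S(t)\rho_*$, it is therefore analytic in $t>0$.

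Suppose that dependence on $U$ occurs at uncountably many times. Then all the determinants vanish for all $t>0$, and hence at every limit point of the trajectory. By Lemmas 2.2 and 5.1, every limit point equals $m$. By compactness, $S(t)\rho_*\to m$, which is excluded.

Using a countable base of balls, we conclude that $S(t)\rho_*$ is nondegenerate in $\Omega$ for all but countably many $t>0$. Theorem 2.4 therefore applies. That a constant equilibrium cannot be reached is shown in Proposition 6.1(i) below. $\square$

**Remark 5.3.** The determinants are continuous at $t=0$. So the conclusion also holds for a trajectory that converges to $m$, provided that $\rho_*$ itself is nondegenerate in $\omega$. By elliptic regularity, this is the case for the dense set of data in $\mathcal O\cap\mathcal W$ that belong to $H^4$ on no ball in $\omega$.

If $f'(m)\ne f'_\Gamma(m)$, then $m$ is not an equilibrium, and Theorem 5.2 applies to *every* free trajectory. This leads to global results. Condition (a) below is Conley's chain relation [10]; its link with small controls in finite dimensions is studied in [9].

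**Theorem 5.4.** *Assume (A1)–(A3) and $f'(m)\neq f'_\Gamma(m)$. Let $\omega\subset\Omega$ be nonempty and open, and let $k\ge1$.*

*(i) For every $\gamma>0$ there is $T>0$ such that every $\rho_0\in\mathcal O$ is steered in time $T$ exactly to some equilibrium by an $h\in\mathcal U^k(\omega,T)$ with $\|h\|_{C^k}\le\gamma$. If $f$ and $f_\Gamma$ are convex, $T$ can be chosen so that, for all $\rho_0,\bar\rho_0\in\mathcal O$, such a control steers $\rho_0$ to $S(T)\bar\rho_0$.*

*(ii) For $\rho_0\in\mathcal O$ and an equilibrium $\rho_e$, the following conditions are equivalent.*

- *(a) For every $\varepsilon>0$ there are states $x_0=\rho_0,x_1,\dots,x_n=\rho_e$ in $\mathcal O$ with $\|x_{j+1}-S(1)x_j\|_X\le\varepsilon$.*
- *(b) For every $\gamma>0$ there are $T>0$ and $h\in\mathcal U^k(\omega,T)$ with $\|h\|_{C^k}\le\gamma$ and $S(T;\rho_0,h)=\rho_e$.*

*Proof.* Cover the compact set $\mathcal C$ by finitely many of the neighborhoods that Theorem 5.2 provides for $T=1$. For every $\gamma>0$, we obtain $\varepsilon>0$ with the following property:

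$(*)$ If $x\in\mathcal C$, $y\in\mathcal O$ and $\|x-y\|_X\le\varepsilon$, then $S(1;x,h)=S(1)y$ for some $h\in\mathcal U^k(\omega,1)$ with $\|h\|_{C^k}\le\gamma$.

**Proof of (i).** By Lemma 2.2, the free trajectory is $\varepsilon$-close to an equilibrium at some time in $[1,T_\varepsilon]$. We apply $(*)$ at that time, and we take $T=T_\varepsilon+1$.

If the potentials are convex, the difference $\xi$ of two free trajectories satisfies
$$\frac12\frac d{dt}\|\xi\|_*^2\le-(\mathcal A\xi,\xi)\le-c\|\xi\|_*^2.$$
The diameter of $S(t)\mathcal O$ thus tends to zero in $\mathcal H$, and by compactness also in $X$. So $(*)$ applies at a uniform time.

**Proof of (ii).** Assume (a). Without control, the state at time $1$ is $S(1)x_0\in\mathcal C$. By $(*)$, we steer it to $S(1)x_1\in\mathcal C$ at time $2$. Continuing in this way, we reach $S(1)x_n=\rho_e$ at time $n+1$.

Assume (b), where we may take $T$ to be an integer. By Lemma 2.1, there is $\varepsilon_1>0$ such that the free trajectories starting within distance $\varepsilon_1$ of $\mathcal C$ are uniformly bounded in $X$ and uniformly separated from $\pm1$ on $[0,1]$. The same bounds may be assumed for the free trajectory from $\rho_0$. For all these initial states $x$, and for small $\gamma$, Lemma 2.1 gives
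$$\|S(1;x,h)-S(1)x\|_X\le C\gamma\qquad\text{whenever }|h|\le\gamma.$$
Since $S(1)x\in\mathcal C$, induction shows that the states $x_j:=S(j;\rho_0,h)$, $j\ge1$, remain within distance $\varepsilon_1$ of $\mathcal C$. They form a chain as in (a), with $\varepsilon=C\gamma$. $\square$

In particular, the set of equilibria reachable by arbitrarily weak stirring does not depend on the size or the position of $\omega$. If a cascade of heteroclinic orbits starts at a limit point of the free trajectory, the process can be stopped exactly at any equilibrium of the cascade, including the unstable ones.

## 6. Obstructions to controllability

The last result shows that the homogeneous state has to be excluded, and that the exponent in (2.6) cannot exceed $1/2$. It also shows that Theorem 2.4 is in general only local.

**Proposition 6.1.** *Assume (A1) and (A2).*

*(i) If $m$ is an equilibrium and $\rho_0\ne m$, then $S(T;\rho_0,u)\neq m$ for every $T>0$ and every admissible $u$.*

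*(ii) Let $\Omega$ be a ball, and let $\rho_e$ be a radial equilibrium. Then the system linearized at $(\rho_e,0)$ is not approximately controllable by velocities. Moreover, there is $\phi\in\mathcal W\cap\mathcal H_0$ such that, for small $\varepsilon>0$, every admissible $h$ with $S(T;\rho_e+\varepsilon\phi,h)=\rho_e$ satisfies $\|h\|_\infty\ge c\,\varepsilon^{1/2}$.*

*(iii) If $\tau_\Omega=\tau_\Gamma$ and $f=f_\Gamma$, then $\|S(t;\rho_0,u)-m\|_{\mathcal V}\le Ce^{Ct}\|\rho_0-m\|_{\mathcal V}$, with $C$ independent of $\rho_0$ and $u$.*

*Proof.* (i) We use the backward uniqueness argument of [5]. The function $\xi:=\rho-m\in\mathcal H_0$ solves $\partial_t\xi+\mathcal L\xi=G$, with $\|G\|_*^2\le C(\mathcal L\xi,\xi)_*$. As long as $\xi\ne0$, the quotient $\Lambda:=(\mathcal L\xi,\xi)_*/\|\xi\|_*^2$ satisfies
$$\Lambda'\le\frac{\|G\|_*^2}{2\|\xi\|_*^2}\le C\Lambda,\qquad\frac d{dt}\ln\|\xi\|_*\ge-\Lambda-C\Lambda^{1/2}.$$
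Thus $\xi$ cannot vanish in finite time.

(ii) Let $\psi:=F'(\rho_e)$. The operator $\mathcal L+M\psi$ is self-adjoint in $(\mathcal H_0,(\cdot,\cdot)_*)$, has compact resolvent, and commutes with rotations. It therefore has a radial eigenfunction $\phi$, with eigenvalue $\lambda$. The function $p:=RB^{-1}M^{-1}\phi$ is radial, so $p\nabla\rho_e$ is a gradient. By (2.1),
$$(J(h\cdot\nabla\rho_e),\phi)_*=\int_\Omega h\cdot p\nabla\rho_e=0$$
for every admissible $h$. The velocity thus has no effect on the $\phi$-component of the linearized solution.

For the nonlinear system, $\xi:=\rho-\rho_e$ satisfies $\|\xi\|_X\le C(\varepsilon+\|h\|_\infty)$ when $h$ is small, by Lemma 2.1. Hence
$$\Big|\frac d{dt}(\xi,\phi)_*+\lambda(\xi,\phi)_*\Big|\le C(\varepsilon+\|h\|_\infty)^2.$$
If $\xi(0)=\varepsilon\phi$ and $\xi(T)=0$, it follows that $\varepsilon\le C(\varepsilon+\|h\|_\infty)^2$. This proves the lower bound.

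(iii) Testing $\partial_t\rho+(u\cdot\nabla\rho,0)+\mathcal A\mu=0$ by $\rho-m$, we obtain
$$\frac12\frac d{dt}\Big(\|\rho-m\|^2+\tau(\mathcal A\rho,\rho)\Big)+\|\mathcal A\rho\|^2=-\int_\Omega f''(\rho)|\nabla\rho|^2-\int_\Gamma f''(\rho_\Gamma)|\nabla_\Gamma\rho_\Gamma|^2\le C(\mathcal A\rho,\rho).$$
Gronwall's lemma gives the assertion. $\square$

Nonconstant radial equilibria exist, for example, whenever $f'(m)\neq f'_\Gamma(m)$: by Lemma 2.2, every limit point of a radial free trajectory is one. Under (A3), Theorem 5.2 applies to them although their linearization is uncontrollable.
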